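# Time-invariant Wavefield Reconstruction Inversion in 1D: a threshold at one octave

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavefield Reconstruction Inversion (WRI) replaces the wave equation constraint of Full Waveform Inversion by a penalty. Symes showed that with mean-square misfit and penalty, WRI still cycle-skips in a homogeneous, single-trace 1D transmission problem. This paper determines how far that conclusion extends to misfits and penalties that are convex, invariant under time translation, and chosen independently of the data. Throughout, the data are noise-free and recorded for all time, the wavelet is known and band-limited, and the wavelength is small.

No quadratic choice makes the objective strictly monotone, for every target, out to one period of the lowest frequency. This bound is sharp for wide bands. If the band spans less than one octave, every convex choice fails, for some target, within one central period. If the wavelet fills a band of more than one octave, the conclusion reverses. There is then a translation-invariant penalty norm, equivalent to the $L^2$ norm uniformly in wavelength, for which WRI with a suitable small penalty weight has the true velocity as its only stationary point in a prescribed velocity interval.

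## Introduction

Full Waveform Inversion (FWI) estimates the coefficients $c$ of a wave equation by least-squares fitting of recorded data $d$. Descent methods applied to it tend to stagnate unless the initial model predicts arrival times to about half a period (Virieux and Operto, 2009). Wavefield Reconstruction Inversion (WRI) was proposed as a remedy by van Leeuwen and Herrmann (2013). Let $S[c]$ map sources to data, and let $q$ be the known source. WRI allows a source perturbation $g$ and minimizes

$$\|d-S[c](q+g)\|^2+\alpha^2\|g\|^2. \tag{1}$$

Elimination of $g$ leaves a weighted norm of the ordinary residual $d-S[c]q$ (van Leeuwen, 2019; Symes, 2020a). Symes (2020a) computed the weight for transmission through a homogeneous 1D medium. It is a scalar, and WRI inherits from FWI a basin of attraction whose width is of the order of a wavelength. He closed by suggesting a study of other versions of WRI.

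Positive results are known under different hypotheses. Van Leeuwen and Yang (2024) obtain a convex small-penalty limit when the measurement functionals span the state space. For a single trace, Symes (2020b) and Symes, Chen and Minkoff (2022) confine the local minima to within a wavelength of the target by penalizing source energy away from time zero. Their penalty singles out an origin of time. The terms of (1) do not. Neither do frequency weights, spatial source weights, $L^1$ and Huber misfits, or the Kantorovich–Rubinstein norm of Métivier et al. (2016).

This paper asks whether any convex, time-invariant replacement for the two terms of (1) can succeed on Symes's example. I assume noise-free data, an unlimited record, a small wavelength, and a known wavelet with frequency band $[\omega_-,\omega_+]$. The misfit and penalty may not depend on the data. The answer has three parts.

1. Quadratic versions fail at every bandwidth. At best they double the half-period criterion for the lowest frequency.
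2. If $\omega_+<2\omega_-$, all convex versions fail.
3. If $\omega_+>2\omega_-$ and the wavelet fills its band, a change of penalty alone removes every spurious stationary point, including those at the side lobes of the wavelet.

Failure here means failure for some target velocity. The third result shows that an objective can be a time-invariant norm of the residual, use no low frequencies, and yet be free of cycle-skipping.

The next section defines the class of objectives. The following three sections prove the results in the order listed, with the test functions for the third constructed in the Appendix. The Discussion describes related work and the limits of the results.

## Time-invariant WRI for 1D Acoustics

Let the velocity $c\in[c_{\min},c_{\max}]$ be constant, where $0<c_{\min}<c_{\max}$. Sources are supported in an interval $Z$ of length $H$ containing the source point $z_s$. Pressure is recorded at $z_r\ne z_s$. With $T_su(t)=u(t-s)$, the modeling operator is

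$$S[c]:L^2(Z\times\mathbf R)\to L^2(\mathbf R),\qquad S[c]g=a\int_Z T_{|z_r-z|/c}\,g(z,\cdot)\,dz. \tag{2}$$

A point source with wavelet $w$ produces the trace $aT_\tau w$, where $\tau=|z_r-z_s|/c$.

I treat two amplitude laws together. A source in the constitutive law gives $a=1/(2c)$, as in Symes (2020a). A source in the momentum equation gives $a=1/2$, after a sign is absorbed into the source. In the second case the amplitude carries no information about $c$.

Choose the unit of time so that the largest travel time is $1$. The wavelets are $w_\lambda(t)=\lambda^{-1/2}w(t/\lambda)$, $0<\lambda\le1$. Here $w\in L^2(\mathbf R)$ is real and nonzero, and

$$\hat w(\omega)=0\quad\text{unless}\quad \omega_-\le|\omega|\le\omega_+,\qquad 0<\omega_-<\omega_+<\infty .$$

Say that $w$ *fills the band* if $|\hat w|$ is bounded away from zero on each compact subset of $(\omega_-,\omega_+)$.

Symes uses a finite record and compactly supported wavelets. I use the whole time axis so that translation invariance has a meaning. The band restriction prevents a penalty from succeeding merely by amplifying very low frequencies.

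From now on measure time in units of $\lambda$, by the unitary dilation taking $w_\lambda$ to $w$. Write $x=\tau_*/\lambda$ for the target travel time and $y=\tau/\lambda$ for the trial travel time. Both range over an interval $I_\lambda$ of length proportional to $1/\lambda$. The residual is

$$r(y,x)=a(x)T_xw-a(y)T_yw. \tag{3}$$

For either amplitude law, $a$ is affine and nondecreasing, and $a'=O(\lambda)$. On $I_\lambda$ it is bounded above and away from zero, uniformly in $\lambda$.

A *time-invariant version* of WRI is an objective

$$J(y,x)=\Phi_y(r(y,x)),\qquad \Phi_y(r)=\inf_g\{\mathcal D_y(r-S[c]g)+\mathcal R_y(g)\}. \tag{4}$$

The misfit $\mathcal D_y$ and penalty $\mathcal R_y$ take values in $[0,\infty]$. They are convex, lower semicontinuous, zero at zero, and invariant under time translation. They may depend in any way on the trial velocity, the wavelet and $\lambda$, but not on the data. FWI is the case in which $\mathcal R_y(g)=\infty$ for $g\neq0$.

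Call a version *monotone within $X$* if, for every target $x$, the function $J(\cdot,x)$ is strictly decreasing on $[x-X,x]\cap I_\lambda$ and strictly increasing on $[x,x+X]\cap I_\lambda$.

If this property fails and $J$ is continuous in $y$, then for some target there is a spurious local minimizer, possibly at an endpoint of $I_\lambda$. For instance, suppose that $x\le y_1<y_2$ and $J(y_2,x)\le J(y_1,x)$. Then the minimum over $y\ge y_1$ is attained at some point beyond $y_1$.

Two properties of (4) will be needed. First, if $b_n\ge0$ and $\sum b_n\le\theta\le1$, then

$$\Phi_y\Big(\sum_n b_nT_{t_n}r\Big)\le\theta\,\Phi_y(r). \tag{5}$$

To see this, replace a competitor $g$ by $\sum b_nT_{t_n}g$. Since $S[c]$ commutes with translations, (5) follows from convexity, the vanishing at zero, and lower semicontinuity.

Second, for any continuous translation-invariant seminorm $N$ on $L^2(\mathbf R)$,

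$$\min_{S[c]g=u}\int_Z N(g(z,\cdot))^2\,dz=\frac{N(u)^2}{Ha^2}. \tag{6}$$

The triangle and Cauchy–Schwarz inequalities applied to (2) give the lower bound. It is attained by $g(z,\cdot)=T_{-|z_r-z|/c}u/(Ha)$.

## Quadratic Penalties

Call a version *quadratic* if

$$J(y,x)=\int m_y(\omega)\,|\widehat{r(y,x)}(\omega)|^2\,d\omega,\qquad m_y\ge0,\qquad M_y:=\int m_y|\hat w|^2\,d\omega<\infty .$$

This holds whenever $\mathcal D_y$ is a bounded quadratic form and $\mathcal R_y$ is a closed quadratic form. In that case $\Phi_y$ is a bounded translation-invariant quadratic form, and so is given by a Fourier multiplier. Thus (1) is included, with any frequency weights, spatial weights, or velocity-dependent $\alpha$.

**Theorem 1.** *There is $\lambda_0>0$ such that for $\lambda\le\lambda_0$, no quadratic version is monotone within $2\pi/\omega_-$.*

*Conversely, let $X<2\pi/\omega_-$. If $\omega_+/\omega_-$ is sufficiently large, depending on $X\omega_-$, and $w$ fills the band, then some quadratic version is monotone within $X$ for all small $\lambda$.*

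*Proof.* Rescale so that $\omega_-=1$. By (3),

$$J(y,x)=M_y\big[(a(x)-a(y))^2+a(x)a(y)V_y(x-y)\big],\qquad V_y(s)=\int(2-2\cos\omega s)\,d\mu_y(\omega),$$

where $\mu_y$ is a probability measure on $[1,\omega_+]$. Since $a$ is affine and nondecreasing,

$$J(y,y+s)\ge J(y,y-s)\quad\text{for } s\ge0. \tag{7}$$

Suppose that versions monotone within $2\pi$ exist along a sequence $\lambda\to0$. Let $y$ be the midpoint of $I_\lambda$. Strict monotonicity forces $M_y>0$. For $0\le s'<s\le2\pi$, put $y'=y+(s-s')/2$, the midpoint of $y-s'$ and $y+s$. Then

$$J(y,y+s)\ge J(y',y+s)\ge J(y',y-s')\ge J(y,y-s').$$

The outer inequalities are monotonicity, and the middle one is (7).

Divide by $M_ya(y)^2$ and pass to a subsequence along which $\mu_y$ converges weakly to a probability measure $\mu$. It follows that $V(s)=\int(2-2\cos\omega s)\,d\mu$ is nondecreasing on $[0,2\pi]$. Hence

$$0\le\int_0^{2\pi}V'(s)(1-\cos s)\,ds=-2\int\frac{1-\cos2\pi\omega}{\omega^2-1}\,d\mu(\omega), \tag{8}$$

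where the last integrand is $0$ at $\omega=1$. So $\mu$ is carried by the integers, and $V(2\pi)=0$. Then $V$ vanishes on $[0,2\pi]$, contradicting $V''(0)>0$.

For the converse, take $0<\delta<1/2$. As distributions on $(-2\pi,2\pi)$,

$$\sum_{n\ge1}\cos ns=\pi\delta_0-\tfrac12,\qquad \sum_{n\ge1}\sin ns=\tfrac12\,\mathrm{p.v.}\cot(s/2),$$

where $\delta_0$ is the Dirac mass. Therefore

$$\sum_{n\ge1}\cos((n-\delta)s)=\pi\delta_0-G(s),\qquad G(s)=\frac{\sin((1-2\delta)s/2)}{2\sin(s/2)}.$$

By the product formula for the sine, $G$ is a power series in $s^2$ with positive coefficients. Thus $G''\ge G''(0)>0$.

Let $b\ge0$ be a smooth even bump supported in $[-\delta/2,\delta/2]$, nonincreasing for $s\ge0$, with $\hat b\ge0$. The self-convolution of an even unimodal bump will do. For $|s|\le2\pi-\delta$,

$$\Theta(s):=\sum_{n\ge1}\hat b(n-\delta)\cos((n-\delta)s)=\pi b(s)-(b*G)(s).$$

Consequently $-\Theta'(s)/s$ has a positive lower bound on $(0,2\pi-\delta]$. This property survives even perturbations that are small in $C^2$.

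Truncate the series, divide all frequencies by $1-2\delta$, and spread each spectral line over a short interval. All frequencies now lie in a compact subset of $(1,\infty)$. If $\delta$ is small and $\omega_+$ is large, the result has the form

$$\Theta(s)=\int m|\hat w|^2\cos\omega s\,d\omega,$$

with $m\ge0$ bounded and even, and with $-\Theta'(s)/s$ bounded away from zero on $(0,X]$.

Take $\mathcal D(e)=\int m|\hat e|^2\,d\omega$ and $\mathcal R_y(g)=Ha(y)^2\int_Z\mathcal D(g(z,\cdot))\,dz$. By (6), $J=\frac12\mathcal D(r)$. Hence

$$\partial_yJ=-a(x)a(y)\,\Theta'(y-x)+O(\lambda|y-x|).$$

For small $\lambda$ this has the sign of $y-x$ when $0<|y-x|\le X$. ∎

## Convex Penalties below One Octave

For a narrow band the obstruction does not depend on quadratic structure. The residual for an error of one period turns out to be an average of translates of the residual for an error of half a period in the opposite direction.

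Let $P=4\pi/(\omega_-+\omega_+)$ be the central period. For $\omega_-\le|\omega|\le\omega_+$, the number $\zeta=e^{i\omega P/2}$ lies on the arc

$$\zeta=e^{i\phi},\qquad|\phi-\pi|\le\phi_0:=\pi\,\frac{\omega_+-\omega_-}{\omega_++\omega_-}. \tag{9}$$

The condition $\omega_+\le2\omega_-$ is equivalent to $\phi_0\le\pi/3$.

On $[2\pi/3,4\pi/3]$ the function $-e^{-i\phi}-e^{-2i\phi}$ equals $1$ at both endpoints. Its Fourier coefficients on this interval are

$$\beta_k=-\frac3{2\pi}\int_{2\pi/3}^{4\pi/3}(e^{-i\phi}+e^{-2i\phi})e^{-3ik\phi}\,d\phi=\frac{3\sqrt3}{2\pi(3k+1)(3k+2)},\qquad k\in\mathbf Z .$$

Every $\beta_k$ is positive, and evaluation at an endpoint gives $\sum\beta_k=1$. Thus

$$\frac{\zeta^{-2}-1}{\zeta-1}=\sum_k\beta_k\zeta^{3k}\quad\text{for }|\phi-\pi|\le\pi/3. \tag{10}$$

**Theorem 2.** *Suppose $\omega_+<2\omega_-$. There are $\theta<1$, depending only on $\omega_+/\omega_-$, and $\lambda_0>0$ with the following property. For $\lambda\le\lambda_0$, any time-invariant version, and any four points $x_j=x_0+jP/2$ of $I_\lambda$, $j=0,\dots,3$, at least one of the inequalities*

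$$J(x_1,x_3)\le\theta J(x_2,x_3),\qquad J(x_2,x_0)\le\theta J(x_1,x_0) \tag{11}$$

*holds. In particular, no version is monotone within $P$.*

*For constant amplitude the same is true when $\omega_+=2\omega_-$, with $\theta=1$.*

*Proof.* Let $\Lambda_\delta$ be the $2\pi$-periodic function equal to $(1-|\phi|/\delta)_+$ on $[-\pi,\pi]$. Its Fourier coefficients are nonnegative, are $O(k^{-2})$, and sum to $1$.

If $\phi_0<\pi/3$ and $\delta=\pi-3\phi_0$, then $\Lambda_\delta(3\phi)$ vanishes on the arc (9). Subtract $\eta\Lambda_\delta(3\phi)$ from the series in (10). For small $\eta>0$ the coefficients remain nonnegative, and their sum becomes $1-\eta$.

I claim that for real $A_1,A_2$ sufficiently near $1$, on the arc (9),

$$\frac{A_1\zeta^{-2}-1}{A_2\zeta-1}=\sum_nb_n\zeta^n,\qquad b_n\ge0,\qquad\sum b_n\le\theta:=1-\eta/2. \tag{12}$$

Multiply the difference of the left sides of (12) and (10) by a smooth even periodic cutoff, equal to $1$ on the arc and $0$ near $\phi=0$. The product is small in $C^2$. Its Fourier coefficients are therefore small in $\ell^1$, and they are real.

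It remains to remove negative coefficients. The function $\Lambda_{2\pi/3}$ has mean $1/3$ and vanishes on the arc. So on the arc, $-1$ equals a series in powers of $\zeta$ with nonnegative coefficients of sum $2$. Substituting this series for each minus sign proves (12).

Put $U=T_{-P/2}$, whose Fourier multiplier is $\zeta$. Then

$$r(x_1,x_3)=a(x_1)(A_1U^{-2}-1)T_{x_1}w,\qquad r(x_1,x_0)=a(x_1)(A_2U-1)T_{x_1}w,$$

with $A_1,A_2=1+O(\lambda)$. By (12) and (5),

$$J(x_1,x_3)\le\theta J(x_1,x_0).$$

The arc is invariant under conjugation, so the same argument applies at $x_2$ with $U=T_{P/2}$. It gives

$$J(x_2,x_0)\le\theta J(x_2,x_3).$$

If $J(x_1,x_0)\le J(x_2,x_3)$, the first inequality of (11) follows. Otherwise the second does.

For constant amplitude $A_1=A_2=1$, and (10) itself covers the case $\omega_+=2\omega_-$. ∎

So for one of the targets $x_0,x_3$, a trial model in error by a full period scores at least as well as one in error by half a period on the same side.

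## Global Behaviour above One Octave

Now suppose that $\omega_+>2\omega_-$ and that $w$ fills the band. After changing $\lambda$ by a fixed factor, I may assume

$$\omega_-<1<2<\omega_+ .$$

The penalty will be defined by duality. Fix $\nu_0$ with $(c_{\max}-c_{\min})/(c_{\max}+c_{\min})<\nu_0<1$. For a small $\epsilon>0$, put

$$\chi(\ell)=2-e^{-\ell}-e^{-\lambda\ell},\qquad\Psi(\ell,\nu)=1+\epsilon\chi(\ell)+\epsilon\nu^2 .$$

Call a real function $h$ *admissible* if

$$(1+\nu)h(x)-(1-\nu)h(y)\le\Psi(|x-y|,\nu)\quad\text{for all }x,y\in\mathbf R,\ |\nu|\le\nu_0. \tag{13}$$

The admissible functions form a convex, translation-invariant set. It is symmetric under $h\mapsto-h$, as one sees by exchanging $x,y$ and reversing the sign of $\nu$. Every $h$ with $|h|\le1/2$ is admissible. Taking $x=y$ shows that every admissible $h$ satisfies $|h|\le1/\nu_0$.

For $\psi\in L^2(\mathbf R)$, let $h_\psi(t)=\langle T_tw,\psi\rangle$. Given $R\ge1/(2\|w\|)$, define

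$$\mathcal A=\{\psi:\|\psi\|\le R,\ h_\psi\text{ admissible}\},\qquad N(u)=\max_{\psi\in\mathcal A}\langle u,\psi\rangle .$$

Then $N$ is a translation-invariant norm, and

$$\frac{\|u\|}{2\|w\|}\le N(u)\le R\|u\|. \tag{14}$$

By construction, for $|\nu|\le\nu_0$,

$$N\big((1+\nu)T_xw-(1-\nu)T_yw\big)\le\Psi(|x-y|,\nu). \tag{15}$$

The role of the bandwidth is to make this inequality sharp. The following lemma is proved in the Appendix.

**Lemma.** *There are $\epsilon>0$ and $s_1\in(0,\pi/\omega_+)$ such that, for every $\eta>0$, some $R$ has the following two properties for all $\lambda\le1$ and $|\nu|\le\nu_0$.*

*(a) If $|x-y|\ge3$, equality holds in (15).*

*(b) If $s_1\le|x-y|\le3$, the left side of (15) is at least $\Psi(|x-y|,0)-\eta$.*

Keep the mean-square data misfit, and set

$$J(y,x)=\frac12\min_g\Big\{\|r(y,x)-S[c]g\|^2+\alpha^2a(y)\int_ZN(g(z,\cdot))^2\,dz\Big\}. \tag{16}$$

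For constant amplitude, this penalty is independent of the trial velocity. For $a=1/(2c)$, it depends on the velocity only through that scalar factor.

**Theorem 3.** *Suppose $\omega_+>2\omega_-$ and $w$ fills the band. There are positive constants $\epsilon,R,\alpha_0,\lambda_0$ such that for $\lambda\le\lambda_0$, $0<\alpha\le\alpha_0\lambda$, and every target $x\in I_\lambda$, the objective (16) is continuously differentiable in $y$ and*

$$(y-x)\,\partial_yJ(y,x)>0\quad\text{for all }y\in I_\lambda,\ y\ne x .$$

*Thus the target velocity is the only stationary point, and the only local minimizer, in $[c_{\min},c_{\max}]$. Moreover, for $|y-x|\ge3$,*

$$J(y,x)=\frac{\alpha^2a(x)}{2H}\,\frac{\Psi(|y-x|,\nu)^2}{1-\nu^2}\,\big(1+O(\lambda^2)\big),\qquad\nu=\frac{a(x)-a(y)}{a(x)+a(y)}. \tag{17}$$

*Proof.* Take $\epsilon$ and $s_1$ from the Lemma. The number $\eta\le1$, which determines $R$, will be fixed below. All constants $C$, and those implied by $O(\cdot)$, are independent of $\eta,R,\lambda,\alpha,x,y$.

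*The derivative.* By (6),

$$J=\tfrac12\min_u\{\|r-u\|^2+\kappa N(u)^2\},\qquad\kappa=\frac{\alpha^2}{Ha(y)}.$$

Once $R$ is given, choose $\alpha_0$ so that $\kappa R^2\le\eta\lambda^2$.

The minimizer $u$ is unique and continuous in $(r,\kappa)$. The minimum is a $C^1$ function of $(r,\kappa)$, with partial derivatives $r-u$ and $N(u)^2/2$. Since $w$ is band-limited, $r$ is smooth in $y$, so $J$ is $C^1$.

Let $y\ne x$. Then $r\ne0$, and the optimality condition gives $u\ne0$ and

$$r-u=\kappa N(u)\psi,\qquad\psi\in\mathcal A,\qquad\langle u,\psi\rangle=N(u).$$

Since $N(\psi)\le R^2$, it follows that

$$N(u)\le\langle r,\psi\rangle\le N(r)\le(1+\eta\lambda^2)N(u). \tag{18}$$

Also

$$J=\frac\kappa2N(u)\langle r,\psi\rangle,\qquad\partial_yJ=\kappa N(u)\,\Gamma,\qquad\Gamma:=\langle\partial_yr,\psi\rangle-\frac{a'}{2a(y)}N(u). \tag{19}$$

With $\nu$ as in (17),

$$r=\sqrt{\frac{a(x)a(y)}{1-\nu^2}}\,\big((1+\nu)T_xw-(1-\nu)T_yw\big). \tag{20}$$

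Hence $N(r)\le C$. Formula (17) follows from (18)–(20) and part (a) of the Lemma.

It remains to show that $\Gamma$ has the sign of $y-x$. Write $h=h_\psi$ and $s=|y-x|$. The function $h$ is band-limited and $|h|\le1/\nu_0$, so Bernstein's inequality gives $|h'|,|h''|\le C$.

*The case $s\ge s_1$.* Hold $\psi$ fixed. For $|t-y|\le s_1/2$, put $\nu(t)=(a(x)-a(t))/(a(x)+a(t))$, extending $a$ affinely if necessary. For small $\lambda$ we have $|\nu(t)|\le\nu_0$. Define

$$F(t)=\frac{\Psi(|t-x|,\nu(t))}{\sqrt{1-\nu(t)^2}},\qquad F_\psi(t)=\frac{a(x)h(x)-a(t)h(t)}{\sqrt{a(x)a(t)}} .$$

By (13), $F-F_\psi\ge0$. This difference and its second derivative are bounded by $C$ on an interval of fixed length about $y$. Taylor's formula therefore gives

$$|F'(y)-F_\psi'(y)|\le C\sqrt{F(y)-F_\psi(y)}. \tag{21}$$

By (18) and (19),

$$\Gamma=\sqrt{a(x)a(y)}\,F_\psi'(y)+O(\lambda^3).$$

Since $\nu(t)^2$ does not decrease as $t$ moves away from $x$,

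$$\operatorname{sgn}(y-x)F'(y)\ge\epsilon\chi'(s).$$

If $s\ge3$, part (a) of the Lemma and (18) bound the right side of (21) by $C\sqrt\eta\,\lambda$. On the other hand $\chi'(s)\ge\lambda/e$, because $\lambda s\le1$.

If $s_1\le s\le3$, then $\nu(y)=O(\lambda)$. Part (b) and (18) bound the right side of (21) by $C\sqrt{\eta+\lambda^2}$, whereas $\chi'(s)\ge e^{-3}$.

Fix $\eta$ small and then $\lambda_0$ small. In both ranges, $\Gamma$ then has the sign of $y-x$.

*The case $0<s<s_1$.* Suppose $y>x$. The other case is the same with the sign of $D$ reversed. Put

$$n=N(T_xw-T_yw),\qquad D(t)=h(t-s/2)-h(t+s/2),\qquad t_0=(x+y)/2 .$$

Since $\omega_+s<\pi$, (14) gives $n\ge\sin(\omega_-s/2)\ge s/C$. Translation invariance gives $|D|\le n$.

The residual differs from $a(x)(T_xw-T_yw)$ by $(a(x)-a(y))T_yw$, whose $N$-norm is $O(\lambda s)$. So (18) implies

$$D(t_0)\ge(1-C\lambda)n .$$

Expand the function $\gamma(\omega,s)=\frac\omega2\cot\frac{\omega s}2$ on $|\omega|\le\omega_+$ as $\sum_k\gamma_ke^{ik\pi\omega/\omega_+}$. It is even and concave in $\omega$, with values in $(0,1/s]$. For $k\ne0$, two integrations by parts give

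$$(-1)^k\gamma_k=\frac{\omega_+}{2\pi^2k^2}\int_{-\omega_+}^{\omega_+}\partial_\omega^2\gamma\,\Big(1-(-1)^k\cos\frac{k\pi\omega}{\omega_+}\Big)\,d\omega\le0 .$$

Thus $\gamma_0-\sum_{k\ne0}|\gamma_k|=\gamma(\omega_+,s)$. Comparing Fourier multipliers, we obtain

$$-\frac{h'(x)+h'(y)}2=\sum_k\gamma_kD\Big(t_0+\frac{k\pi}{\omega_+}\Big)\ge\frac ns\big(s\gamma(\omega_+,s)-C\lambda\big).$$

Since $s\gamma(\omega_+,s)\ge s_1\gamma(\omega_+,s_1)>0$, the right side is at least $1/C$ for small $\lambda$.

Finally, the minimum over $u$ is unchanged when $r$ is replaced by $T_tr$ with $\kappa$ fixed. Differentiation at $t=0$ gives $a(x)h'(x)=a(y)h'(y)$. Hence $-h'(y)\ge1/C$, and $\Gamma=-a(y)h'(y)+O(\lambda)>0$ for small $\lambda$. ∎

For constant amplitude and fixed $\tau\ne\tau_*$, (17) shows that as $\lambda\to0$, the scaled objective $J/\alpha^2$ tends to a constant multiple of

$$\big(1+\epsilon(2-e^{-|\tau-\tau_*|})\big)^2 .$$

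The limit is a strictly increasing function of the travel time error. The slope toward the target therefore persists at high frequency.

## Discussion

Theorems 1 and 3 apply to the same data. On those data, least-squares FWI and the standard WRI objective (1) both cycle-skip, while (16) does not. Yet (16) is also the square of a norm of the residual, with bounds (14) that are uniform in wavelength. Above one octave, then, the failure found by Symes (2020a) depends on the norm being quadratic. Below one octave, convexity and time invariance are enough to force it. There is no conflict with the smoothness criterion of Stolk and Symes (2003), which concerns quadratic forms.

Several ingredients come from earlier work.

- For $\epsilon=0$, the norm $N$ is a relative of the $\ell^1$ deconvolution norm of Santosa and Symes (1986).
- For $\nu=0$, condition (13) is the Kantorovich dual constraint for a concave transport cost. Transport norms were used as waveform misfits by Métivier et al. (2016). The variable $\nu$ allows unequal masses, in the spirit of unbalanced transport (Liero, Mielke and Savaré, 2018).
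- The Appendix uses the method of interpolating dual certificates (Candès and Fernandez-Granda, 2014; Duval and Peyré, 2015). Here the certificates must avoid low frequencies, and must exist at all separations down to half the shortest period.
- Expansion of a multiplier in a Fourier series with controlled signs, used for (10) and for small shifts in Theorem 3, is the classical route to Bernstein-type inequalities (Boas, 1954, Chapter 11).
- Up to a factor $\omega^2$ and scaling, the last integrand in (8) is the known extremal function for Logan's problem in three dimensions (see Gorbachev, Ivanov and Tikhonov, 2019). One octave is also the threshold in a different problem of Logan (1977), on recovery of a signal from its zero crossings.

The results have definite limits. Theorems 1 and 2 bound the basin for some target, and do not place the spurious minimizer far from that target. They do not cover weights computed from the data, or misfits that transform observed and predicted traces separately in a nonlinear way. The case of exactly one octave is settled here only for constant amplitude.

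Theorem 3 is an existence result. Its constant $\epsilon$ is small, and evaluation of $N$ requires the solution of a convex program. For $a=1/(2c)$, the factor $a(y)$ in (16) makes the amplitude mismatch act in the right direction. The constant-amplitude case shows that the mechanism does not need this help. By (14), data noise $e$ changes $\sqrt{2J/\kappa}$ by at most $R\|e\|$, uniformly in wavelength, but noise may still create shallow local minima.

## Conclusion

For noise-free, band-limited, single-trace 1D transmission at small wavelength, Symes's negative result extends to every quadratic time-invariant version of WRI. The sharp bound on the basin is one period of the lowest frequency. It extends to every convex time-invariant version when the band is narrower than an octave. It does not extend to all convex versions for any band wider than an octave: if the wavelet fills such a band, a suitable penalty leaves the true velocity as the only stationary point.

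## Appendix: Band-limited Test Functions

This appendix proves the Lemma. By translation invariance and the symmetry $(x,y,\nu)\mapsto(y,x,-\nu)$, it suffices to treat $x=s/2$, $y=-s/2$ with $s>0$.

Suppose that $h\in L^2$ is real, and that its positive frequencies lie in a fixed compact subset of $(\omega_-,\omega_+)$. Since $w$ fills the band, $h=h_\psi$ with $\hat\psi=\hat h/\overline{\hat w}$ and $\|\psi\|\le C\|h\|$. It is therefore enough to construct admissible functions of this kind that attain the required values and are bounded in $L^2$ uniformly in $s,\nu,\lambda$.

Note that $\chi$, $\chi'$ and $|\chi''|$ all lie in $[0,2]$. Below, constants $C$ are independent of $\epsilon,s,\nu,\lambda$.

### Part (a): separations $s\ge3$

**A polynomial in one octave.** There is an odd trigonometric polynomial $Y$, with frequencies in $[1,2]$, such that

$$|Y|\le1=Y(s/2).$$

If $s\le\pi$ or $s\ge3\pi/2$, the interval $[s/\pi,2s/\pi]$ contains an odd integer $j$. Take $Y(t)=\pm\sin(j\pi t/s)$.

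If $\pi<s<3\pi/2$, consider

$$b_1\sin t-b_2\sin2t,\qquad b_1=-2\cos s>0,\qquad b_2=-\cos(s/2)>0 .$$

Its modulus is at most $b_1|\sin t|+b_2|\sin2t|$, an even function of period $\pi$. On $[\pi/2,\pi]$ it equals this majorant and is concave. Its derivative vanishes at $s/2$, which lies in that interval. So its value at $s/2$ is its maximum modulus, and division by that value gives $Y$.

**Isolating the peak.** Choose $\delta>0$ with $[1-4\delta,2+4\delta]\subset(\omega_-,\omega_+)$, and let $K(t)=(\sin\delta t/\delta t)^2$. Then $0\le K\le1$, the spectrum of $K$ lies in $[-2\delta,2\delta]$, and $1-K(t)\ge k_0\min(1,t^2)$ for some $k_0\in(0,1]$. Put

$$E(t)=1-\big(1-K(t-s/2)\big)\big(1-K(t+s/2)\big),\qquad h_0=YE .$$

The function $h_0$ is odd and uniformly bounded in $L^2$. Its spectrum lies in $\pm[1-4\delta,2+4\delta]$. Moreover,

$$1-h_0(t)\ge\frac{k_0^2}4\min\{1,(t-s/2)^2\}. \tag{A-1}$$

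Indeed, if $|t+s/2|\ge1/2$, this follows from $h_0\le E$. If $|t+s/2|\le1/2$, then $Y(t)\le0$, because $Y(-s/2)=-1$ and $|Y'|\le2$. So $h_0(t)\le0$ there.

**A small correction.** Let

$$B(t)=K(t-s/2)\,\frac{1-K(t+s/2)}{1-K(s)} .$$

The functions $B(t)\cos(t-s/2)$ and $B(t)\sin(t-s/2)$ have double zeros at $-s/2$. At $s/2$ their values and derivatives are $(1,B'(s/2))$ and $(0,1)$. They are uniformly bounded in $L^2$ and in $C^2$, and their spectra lie in $\pm[1-4\delta,1+4\delta]$.

A linear combination $e$ of these two functions and their reflections therefore satisfies

$$e(\pm s/2)=\epsilon\nu\pm\frac\epsilon2\big(\chi(s)-\nu^2\big),\qquad e'(\pm s/2)=\frac{\epsilon\chi'(s)}{1\pm\nu},$$

with $\|e\|_{L^2}+\|e\|_{C^2}\le C\epsilon$. Set $h=h_0/2+e$.

**Admissibility.** For arbitrary $x,y$ and $|\nu'|\le\nu_0$, the slack in (13) is

$$\frac{1+\nu'}2\big(1-h_0(x)\big)+\frac{1-\nu'}2\big(1-h_0(-y)\big)+Q, \tag{A-2}$$

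where

$$Q(x,y,\nu')=\epsilon\chi(|x-y|)+\epsilon\nu'^2-(1+\nu')e(x)+(1-\nu')e(y).$$

The conditions on $e$ say exactly that $Q$ and its gradient vanish at $(s/2,-s/2,\nu)$.

Let $\Delta=\min\{1,(x-s/2)^2+(y+s/2)^2\}$. If $\Delta=1$, then $Q\ge-C\epsilon\Delta$ directly. In the region $\Delta<1$ we have $x-y>3-\sqrt2$, so $Q$ is smooth there. Its second derivatives are $O(\epsilon)$, and $\partial_{\nu'}^2Q=2\epsilon$. By Taylor's formula,

$$Q\ge\epsilon(\nu'-\nu)^2-C\epsilon|\nu'-\nu|\sqrt\Delta-C\epsilon\Delta\ge-C'\epsilon\Delta .$$

By (A-1), the first two terms of (A-2) sum to at least $(1-\nu_0)k_0^2\Delta/8$. Hence $h$ is admissible for small $\epsilon$. The slack vanishes at $(s/2,-s/2,\nu)$, which proves (a).

### Part (b): separations $s_1\le s\le3$

**A tangent sinusoid.** Put $\varphi(\ell)=\Psi(\ell,0)$. For $\epsilon\le1/2$ and $0\le s\le3$,

$$\epsilon e^{-3}/2\le\varphi'(s)/\varphi(s)\le2\epsilon .$$

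The function $\gamma(\omega,s)=\frac\omega2\cot\frac{\omega s}2$ vanishes at $(\omega_+,\pi/\omega_+)$. Choose $\omega_1\in(1,\omega_+)$ and $s_1\in(0,\pi/\omega_+)$ with $\gamma(\omega_1,s_1)\le\epsilon e^{-3}/2$.

Let $s_1\le s\le3$. At $\omega=\min(\omega_1,\pi/s)$ we have $\gamma(\omega,s)\le\varphi'(s)/\varphi(s)$. At $\omega=1$ we have $\gamma(1,s)\ge\frac12\cot\frac32>2\epsilon$ for small $\epsilon$. So there is $\omega\in[1,\omega_1]$ with

$$\omega s<\pi,\qquad\gamma(\omega,s)=\varphi'(s)/\varphi(s).$$

Put $A=\varphi(s)/\sin(\omega s/2)$ and $\sigma_0=\cos(\omega s/2)$. Then $0<\sigma_0\le4\epsilon$ and $A=1+O(\epsilon)$. The functions $A\sin(\omega\ell/2)$ and $\varphi(\ell)$ are tangent at $\ell=s$.

**Admissibility.** Let $h_0(t)=\frac A2\sin\omega t$. The maximum of the left side of (13) over $|x-y|=\ell$ is

$$A\sqrt{1-(1-\nu^2)\sigma^2},\qquad\sigma=\cos(\omega\ell/2). \tag{A-3}$$

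For $0\le\ell\le\pi/\omega$, regard $\varphi^2$ as a function of $\sigma\in[0,1]$. It equals $1+O(\epsilon)$, and its first two derivatives are $O(\epsilon)$ on $[0,1/2]$. For small $\epsilon$ we have $\sigma_0\le1/4$. So throughout $[0,1]$, the function $\varphi^2$ differs from its tangent line at $\sigma_0$ by at most $C\epsilon(\sigma-\sigma_0)^2$. The tangency at $\ell=s$ then gives

$$\varphi^2-A^2(1-\sigma^2)\ge(A^2-C\epsilon)(\sigma-\sigma_0)^2 .$$

Now use

$$\Psi^2\ge\varphi^2+2\epsilon\nu^2,\qquad\sigma^2\le\frac{(\sigma-\sigma_0)^2}{\nu_0}+\frac{\sigma_0^2}{1-\nu_0}.$$

These give

$$\Psi^2-A^2\big(1-(1-\nu^2)\sigma^2\big)\ge\big(A^2(1-\nu_0)-C\epsilon\big)(\sigma-\sigma_0)^2+(2\epsilon-C\epsilon^2)\nu^2 .$$

The right side is nonnegative for small $\epsilon$. The constants here depend only on $\nu_0$, so $\epsilon$ can be fixed before $\omega_1$ and $s_1$.

For $\ell>\pi/\omega$, the quantity (A-3) is at most $A$. The case just proved gives $A\le\varphi(\pi/\omega)\le\Psi(\ell,\nu)$. Thus $h_0$ is admissible.

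**Localization.** Let $h(t)=h_0(t)K(\vartheta t)$ with $\vartheta>0$. The left side of (13) is linear in the pair $(K(\vartheta x),K(\vartheta y))\in[0,1]^2$, so it suffices to check the corners of the square. The corner $(1,1)$ is the admissibility of $h_0$. At the other corners the value is at most $(1+\nu_0)A/2$, which is at most $1$ for small $\epsilon$. So $h$ is admissible.

Since $h$ is odd,

$$(1+\nu)h(s/2)-(1-\nu)h(-s/2)=\varphi(s)K(\vartheta s/2).$$

Given $\eta$, choose $\vartheta$ so small that this is at least $\varphi(s)-\eta$ for all $s\le3$, and that

$$[1-2\delta\vartheta,\ \omega_1+2\delta\vartheta]\subset(\omega_-,\omega_+).$$

This interval contains the positive frequencies of $h$, and $\|h\|$ is bounded independently of $s$ and $\lambda$. This proves (b). ∎
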